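# A Sharp Uncertainty Principle for Stationary Sets, with Applications to Deconvolution and Sparse Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a stationary ergodic set of integers almost surely supports no nonzero $\ell^2$ sequence whose Fourier transform vanishes on a given set of measure $\beta$, provided its density in every arithmetic progression is at most $\beta$. This bound is optimal. In higher dimensions we prove a similar bound, with zero-entropy sets in place of progressions.

We apply this to stationary textures that fill an unknown piecewise affine patch model of dimension $d$ per pixel. Among fields of no larger dimension, such a texture is determined up to a zero-entropy field by any convolution whose passband has measure greater than $d$. The patch labels must have completely positive entropy or, for a blur along one axis, be totally ergodic along that axis. For ergodic textures with no predictable part the recovery is exact. If these are also synthesized from a dictionary of bounded size, nonlocal means with a learned reference image asymptotically attains the Bayes risk.

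## 1 Introduction

Deconvolution and compressive sensing with Fourier data share the forward model

$$f=k*u+\sigma\xi .$$

Here $u$ is an image on $\mathbb Z^D$, $\xi$ is independent white Gaussian noise, and $k$ is a real summable kernel with nonzero sum. The *passband* is $U=\{\hat k\ne0\}$, and $\beta=|U|$ is its normalized measure. In compressive sensing $U$ is the sampling mask. When $\beta<1$, the missing frequencies have to come from prior information.

Zhang, Burger, Bresson and Osher [27] treated both problems with one prior, the similarity of patches. They recovered strongly ordered textures without choosing a basis. They left open how to understand weights that must be estimated together with the image. Behind this lies a question of uniqueness: when do the data determine both a texture and its patch structure?

For random measurements, the number of samples needed is governed by sparsity [5] or by information dimension [11, 26]. For one fixed passband much less is known. An interval in dimension one can be treated by complex analysis [19] or by annihilating filters [24]. General passbands suffer from aliasing. For example, a signal on the even integers has a $\pi$-periodic spectrum, so half of the measurements may be redundant. Moreover, a general translation invariant image set cannot be identified through a convolution with a null space [20, 21].

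On a cyclic group of prime order there is no aliasing, and any $m$ frequencies determine a signal on any $m$ given sites [22]. Other finite groups are treated in [16]. On infinite groups, sets adapted to all spectra have been obtained by special constructions. These include the perturbed lattices of [17], the quasicrystals of [15], and the recent sets of integers in [2], which handle all measurable spectra at once. To our knowledge, no criterion was known for a general ergodic set.

In this paper we give such a criterion and derive a recovery theory from it.

- **Uncertainty principle (Theorem 1).** For every stationary ergodic $S\subset\mathbb Z$ and every measurable passband, we compute the dimension per site of the space of invisible signals supported on $S$. All losses come from periodic sets. In $\mathbb Z^D$, all losses come from zero-entropy sets. No independence or mixing is assumed.
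- **Unknown patch models (Theorem 2).** Suppose a texture fills a piecewise affine patch model of dimension $d<\beta$, and its labels satisfy condition (H) of Section 4.3. Then minimizing the patch dimension subject to the data recovers the model space exactly, and the texture up to a zero-entropy field. For one-dimensional signals, or a blur along one axis, (H) allows quasiperiodic arrangements with perfect long-range order.
- **Weight estimation (Theorem 3).** Suppose in addition that the texture is ergodic, has no predictable part, and is synthesized from a dictionary of bounded size. Then a reference image can be learned from the noisy data so that nonlocal means asymptotically attains the Bayes risk.

The recovery results are qualitative. Our regularizer is the patch dimension, in the spirit of [18], and we make no claim about the convergence of the nonlocal TV iterations of [27].

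Section 2 recalls two tools. Section 3 proves the uncertainty principle. Section 4 introduces the patch models, and Section 5 analyzes their recovery. The estimator is given in Section 6, followed by examples.

## 2 Dimension and Entropy

All random objects live on a probability space with a measure preserving action of $\mathbb Z^D$. An object is *stationary* if shifting the sample shifts the object. A *factor* of an object is a stationary measurable function of it.

We write $\operatorname{dens}S=\mathbb P(0\in S)$ and $\Lambda_N=\{1,\dots,N\}^D$. The symbol $\prec$ denotes the lexicographic order. A vector $v$ *starts at* $j$ if $v(j)\neq0$ and $v(n)=0$ for $n\prec j$.

### 2.1 Von Neumann Dimension

The uniformly bounded stationary operators on $\ell^2(\mathbb Z^D)$ form a von Neumann algebra with faithful trace $\tau(A)=\mathbb E\langle Ae_0,e_0\rangle$. For a stationary subspace $V$, let $\dim V$ be the trace of the projection onto its closure. Finite direct sums are treated in the same way. For closed $V,V'$ we have [13]

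$$\dim V=\dim(V\cap\ker A)+\dim AV,\qquad \dim(V+V')+\dim(V\cap V')=\dim V+\dim V'. \tag{1}$$

Nested closed subspaces of equal dimension coincide almost surely. See [14] for an earlier use of this dimension in completeness problems. For subspaces of $\mathbb R^m$, $\dim$ has its usual meaning.

Let $PW(E)$ be the space of $v\in\ell^2$ whose transform $\hat v(\omega)=\sum_n v(n)e^{-in\cdot\omega}$ vanishes outside $E$. Then $\dim PW(E)=|E|$ and $\dim\ell^2(S)=\operatorname{dens}S$. The corresponding projections are $P_E$ and $1_S$.

### 2.2 Entropy

Let $\alpha,\zeta$ be discrete stationary fields whose one-site entropies are finite, and let $\mathcal L$ be an invariant $\sigma$-field. The entropy per site satisfies [6, 25]

$$h(\alpha|\mathcal L)=\lim_N\frac{H(\alpha|_{\Lambda_N}\mid\mathcal L)}{N^D}=H\big(\alpha(0)\mid(\alpha(n))_{n\prec0},\mathcal L\big),\qquad h(\alpha,\zeta)=h(\zeta)+h(\alpha|\sigma(\zeta)). \tag{2}$$

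The *Pinsker $\sigma$-field* $\Pi(u)$ is generated by the finite-valued factors of $u$ with $h=0$. The field $u$ has *zero entropy* if $\Pi(u)=\sigma(u)$. It has *completely positive entropy* if $\Pi(u)$ is trivial, as is the case for every factor of an i.i.d. field.

We use two results of [8].

- The Pinsker $\sigma$-field of an independent pair is the product of the two Pinsker $\sigma$-fields.
- If $u$ is ergodic and $W$ has zero entropy, then in any stationary coupling $u$ and $W$ are conditionally independent given $\Pi(u)$.

Finally, let $y\in\mathbb R^m$ be random. Let a point $y_0$ and a subspace $F$ be measurable with respect to a $\sigma$-field $\mathcal G$. Comparison with a Gaussian density bounds the differential entropy, for any $t>0$:

$$\mathsf h(y|\mathcal G)\le\frac m2\log2\pi+\mathbb E\dim F\,\log t+\frac12\mathbb E\Big(t^{-2}\|P_F(y-y_0)\|^2+\|P_F^\perp(y-y_0)\|^2\Big). \tag{3}$$

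## 3 An Uncertainty Principle for Sparse Reconstruction

For a stationary set $S$ and a measurable set $E\subset\mathbb T^D$, put

$$V(S,E)=\ell^2(S)\cap PW(E),\qquad\kappa(S,E)=\dim V(S,E).$$

When $E=U^c$, these are the signals on $S$ that the measurements do not see. By (1), $\kappa$ is increasing and 1-Lipschitz in each argument, for the measure of the symmetric difference. Also

$$\kappa(G,E)+\kappa(G',E')\le\kappa(G\cap G',E\cap E')+\kappa(G\cup G',E\cup E'), \tag{4}$$

$$\kappa(G,E)-\kappa(G^c,E^c)=\operatorname{dens}G+|E|-1, \tag{5}$$

$$\kappa(G,E)\le\tau(1_GP_E1_G)=|E|\operatorname{dens}G. \tag{6}$$

For (5), note that $V(G^c,E^c)$ is the orthogonal complement of $\ell^2(G)+PW(E)$.

### 3.1 Extremal Sets

Fix $S$, a compact set $E$, and $0<\varepsilon<1/2$. Let $E_t$ be the closed $t$-neighborhood of $E$. Over all sets $G$ that are factors of $S$, we maximize

$$\Phi_t(G)=\kappa(G,E_t)-(1-\varepsilon)\operatorname{dens}(G\setminus S)-\varepsilon\operatorname{dens}(G\cap S).$$

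The use of extremal sets follows the isoperimetric method of additive number theory [9]. The monotonicity argument is that of [23].

**Lemma 1.** *$\Phi_t$ has a largest maximizer $G_t$, and $G_t\subset G_{t'}$ for $t<t'$. Let $\varphi^t_n$ and $\psi^t_n$ be the projections of $e_n$ onto $V(G_t,E_t)$ and $V(G_t^c,E_t^c)$. Almost surely,*

$$a_t(n):=\varphi_n^t(n)>0\ \text{ for }n\in G_t,\qquad b_t(n):=\psi_n^t(n)>0\ \text{ for }n\notin G_t .$$

**Proof:** Call $\sup\Phi_t-\Phi_t(G)$ the deficit of $G$. By (4) and continuity, the deficit of a countable union is at most the sum of the deficits. If $G^j$ has deficit at most $2^{-j}$, then $\bigcap_j\bigcup_{i\ge j}G^i$ is therefore a maximizer. Countable unions of maximizers are maximizers, so there is a largest one. Again by (4),

$$\Phi_t(G_t\cap G_{t'})+\Phi_{t'}(G_t\cup G_{t'})\ge\Phi_t(G_t)+\Phi_{t'}(G_{t'}).$$

Hence $G_t\cup G_{t'}$ maximizes $\Phi_{t'}$, which gives the inclusion.

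Removing the sites with $a_t=0$ from $G_t$ leaves $\kappa$ unchanged. If they had positive density, this would increase $\Phi_t$.

Now let $C$ be the set of sites outside $G_t$ with $b_t=0$. Adding $C$ to $G_t$ leaves $V(G_t^c,E_t^c)$ unchanged. By (5), $\kappa$ increases by $\operatorname{dens}C$, so $\Phi_t$ increases by at least $\varepsilon\operatorname{dens}C$. Thus $\operatorname{dens}C=0$. □

The central observation concerns products. Let $t<t'$, and let $v\in PW(E_t)$ and $v'\in PW(E_{t'}^c)$ have norm at most one. Their spectra are separated, so

$$F=v\,\overline{v'}\quad\text{satisfies}\quad\|F\|_1\le1,\qquad\hat F(\omega)=0\ \text{ for }|\omega|<t'-t. \tag{7}$$

This holds even when $v$ and $v'$ come from different samples, or from different parts of one sample.

Call $t>0$ *regular* if $t\mapsto\operatorname{dens}G_t$ is continuous there. All but countably many $t$ are regular.

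**Lemma 2.** *If $t$ is regular, then $G_t$ has zero entropy.*

**Proof:** Suppose not. Take two samples that are conditionally independent given $G_t\cap\{n\prec0\}$. Their sets $G_t$ agree on $\{n\prec0\}$. By (2), with positive probability $0\in G_t$ in the first sample and $0\notin G_t$ in the second. By regularity, the second then has $0\notin G_{t'}$ for some rational $t'>t$.

Form $F=\varphi_0^t\,\overline{\psi_0^{t'}}$, taking the first factor from the first sample and the second from the second. Then $F$ starts at $0$. Jensen's inequality, applied one variable at a time (see [10]), gives

$$\int\log|\hat F|\ge\log|F(0)|>-\infty.$$

This contradicts (7). □

### 3.2 Periodicity in Dimension One

The next estimate uses the classical method of the gap theorems [19].

**Lemma 3.** *For $0<\gamma<\pi$ there are $c,C>0$ with the following property. Let $F\in\ell^1(\mathbb Z)$ satisfy $\|F\|_1\le1$ and $\hat F=0$ on $(-\gamma,\gamma)$. If $F$ has at most $cN$ nonzero entries in an interval of $N$ integers, then $|F|\le Ce^{-cN}$ on that interval.*

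**Proof:** By Runge's theorem there is a polynomial $P$ with $P(0)=1$ and $|P(e^{i\omega})|\le1/2$ for all complex $\omega$ within $\gamma/2$ of $[\gamma,2\pi-\gamma]$. Put $l=\lfloor N/(2\deg P)\rfloor$, and let $p_0(m)$ be the coefficients of $P^l$.

Fix $n$ in the interval. For one choice of sign, all sites $n\pm m$ with $0\le m\le N/2$ lie in the interval. Let $m_1,\dots,m_r$ be the positive $m\le N/2$ with $F(n\pm m)\neq0$. Set

$$p(m)=p_0(m)\prod_{j=1}^r(1-m/m_j).$$

Then $F(n)=\sum_mp(m)F(n\pm m)$. By Fourier inversion, $|F(n)|$ is at most the maximum of $|\sum_mp(m)e^{im\omega}|$ on $[\gamma,2\pi-\gamma]$.

On this arc, Cauchy's estimate bounds the $i$-th derivative of $P(e^{i\omega})^l$ by $i!\,(2/\gamma)^i2^{-l}$. A product of $i$ distinct numbers $m_j$ is at least $i!$. Expanding the product in $p$ gives

$$|F(n)|\le(1+2/\gamma)^r\,2^{-l}.$$

Since $r\le cN$, the claim follows for small $c$. □

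**Lemma 4.** *Let $D=1$, let $S$ be ergodic, and let $t$ be regular. For each $t'\in(t,t+\pi)$ there is a periodic factor $\Gamma$ of $S$ with $G_t\subset\Gamma\subset G_{t'}$.*

**Proof:** For $s\in(t,t']$ and $q\ge0$ put

$$A(s,q)=\{n:\ n\in G_t,\ n+q\notin G_s\}.$$

Let $c_s,C_s$ be the constants of Lemma 3 for $\gamma=s-t$. For $n\in A(s,q)$, the sequence $m\mapsto\varphi^t_n(m)\overline{\psi^s_{n+q}(m+q)}$ is supported in $A(s,q)$ and satisfies (7). Therefore, if an interval of length $N$ contains at most $c_sN$ points of $A(s,q)$, each such point satisfies

$$0<a_t(n)\,b_s(n+q)\le C_se^{-c_sN}. \tag{8}$$

*Step 1: $A(s,q)$ is empty or has density at least $c_s$.* If its density is smaller, the ergodic theorem allows us to let $N\to\infty$ in (8). Hence it has no points.

*Step 2: for each $s$ there is $q\ge1$ with $A(s,q)=\emptyset$.* Write $c=c_s$. Choose $\delta>0$ such that the set

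$$Y=\{n\in G_t:a_t(n)<\delta\}\cup\{n\notin G_s:b_s(n)<\delta\}$$

has density less than $c/4$. Choose $N_0\ge2/c$ such that $C_se^{-cN_0}<\delta^2$ and the event

$$\#(Y\cap[1,N])\le cN/4\quad\text{for all }N\ge N_0$$

has positive probability. Intersect this event with one that fixes $G_t\cap[1,N_0]$, keeping the probability positive. By Poincaré recurrence there is $q\ge1$ such that, with positive probability, both the sample and its shift by $q$ belong to the intersection.

Consider such a sample. For $n\in[1,N_0]$, $n\in G_t$ implies $n+q\in G_t\subset G_s$. So $A=A(s,q)$ misses $[1,N_0]$.

Suppose that $\#(A\cap[1,N])\le cN$ for some $N\ge N_0$. By (8), each $n\in A\cap[1,N]$ has $n\in Y$ or $n+q\in Y$. Consequently

$$\#(A\cap[1,N])\le cN/2,\qquad\#(A\cap[1,N+1])\le cN/2+1\le c(N+1).$$

By induction, $A$ has density at most $c/2$ in this sample. Ergodicity and Step 1 show that $A$ is almost surely empty.

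*Step 3.* By regularity, choose $s\in(t,t')$ with $\operatorname{dens}(G_s\setminus G_t)<c_{t'}$. Step 2 gives $q\ge1$ with $G_t+q\subset G_s$. Hence

$$\operatorname{dens}\big((G_t+q)\setminus G_t\big)<c_{t'}.$$

If $G_t+jq\subset G_{t'}$, then $(G_t+(j+1)q)\setminus G_{t'}$ has density less than $c_{t'}$. It is empty by Step 1. By induction, $\Gamma=\bigcup_{j\ge0}(G_t+jq)$ lies in $G_{t'}$. Finally, $\Gamma+q\subset\Gamma$ and the two sets have equal density, so $\Gamma+q=\Gamma$ almost surely. □

### 3.3 The Dimension Formula

**Theorem 1.** *For every stationary $S\subset\mathbb Z^D$ and every measurable $E\subset\mathbb T^D$,*

$$\kappa(S,E)=\sup_G\big(\kappa(G,E)-\operatorname{dens}(G\setminus S)\big), \tag{9}$$

*where $G$ ranges over the zero-entropy factors of $S$. If $D=1$ and $S$ is ergodic, periodic factors suffice.*

**Proof:** For every $G$ we have $\kappa(S,E)\ge\kappa(G\cap S,E)\ge\kappa(G,E)-\operatorname{dens}(G\setminus S)$.

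Both sides of (9) are Lipschitz in $E$, so for the converse we may assume that $E$ is compact. The inequality $\Phi_t(S)\le\Phi_t(G_t)$ gives

$$\kappa(S,E)\le\kappa(G_t,E)-\operatorname{dens}(G_t\setminus S)+|E_t\setminus E|+2\varepsilon .$$

Take $t$ regular and small, apply Lemma 2, and let $\varepsilon\to0$. In the one-dimensional ergodic case, Lemma 4 with $t'\downarrow t$ approximates $G_t$ in density by periodic factors. □

For $G$ of period $q$, $\kappa(G,E)$ is $1/q$ times the average nullity of a submatrix of the $q\times q$ Fourier matrix. Its columns are the residues in $G$, and its rows are the $j$ with $\omega+2\pi j/q\notin E$. Thus in dimension one, (9) reduces the problem to finite Fourier matrices.

For ergodic $S\subset\mathbb Z$, let $s^*$ be the supremum of the relative densities of $S$ in the progressions $r+q\mathbb Z$. It is almost surely constant.

**Corollary 1.** *Let $U$ be measurable.*

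*(a) If $\mathbb P(0\in S\mid\Pi(S))\le|U|$ almost surely, then $V(S,U^c)=0$ almost surely.*

*(b) Let $D=1$ and let $S$ be ergodic. If $|U|\ge s^*$, then $V(S,U^c)=0$ almost surely. For each $0<\beta<s^*$, this fails for some open $U$ of measure $\beta$.*

**Proof:** By (6), each term in (9) is at most $\operatorname{dens}(G\cap S)-|U|\operatorname{dens}G$. This is nonpositive under either hypothesis.

If $\beta<s^*$, choose $q$ such that $S$ has relative density greater than $\beta$ in some class modulo $q$. Let $G$ be the union of these classes, and let

$$U=\{\omega:q\omega\in(-\pi\beta,\pi\beta)\bmod2\pi\}.$$

Then $P_U$ commutes with $1_G$, so (6) is an equality. The term of (9) given by $G$ is positive. □

In particular, *an ergodic set of density $s$ is determined by every passband of measure greater than $s$ if and only if it is equidistributed in residue classes.* Here "determined" refers to the $\ell^2$ signals supported on the set. The exceptional null set can be chosen common to all open $U$ with $|U|>s^*$, since finite unions of rational arcs suffice.

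There is also a version without randomness. Write $\mathcal M(v)=\limsup_N\frac1{2N+1}\sum_{|n|\le N}|v(n)|^2$.

**Corollary 2.** *Let a fixed set $S\subset\mathbb Z$ have relative upper Banach density at most $s<\beta$ in every arithmetic progression. For each $\epsilon>0$ there is $\delta>0$ such that every $v$ supported on $S$ with $|v|\le1$ and $\mathcal M(k*v)\le\delta$ satisfies $\mathcal M(v)\le\epsilon$.*

**Proof:** Otherwise, take weak limits of the empirical laws of the shifts of $(1_S,v)$, let $\delta\to0$, and pass to an ergodic component. This gives an ergodic set with $s^*\le s$ that supports a bounded field $v\ne0$ with $k*v=0$.

By Wiener's lemma, the spectrum of $v$ lies in $E=U^c$. Multiply $v$ by a suitable translate of a rapidly decreasing sequence with spectrum in $(-t,t)$. The product is a nonzero element of $PW(E_t)$ supported on that set. For small $t$ this contradicts Corollary 1(b). □

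## 4 Nonlocal Patch Models

### 4.1 Labels and Dictionaries

A nonlocal method groups similar patches wherever they occur. We describe the groups by a stationary *label field* $L$ with finitely many values. Each label $l$ has an offset $c_l\in\mathbb R$. Given a finite window $Q$, a *patch model* defines a space $\mathcal T$ of finitely supported images in one of two ways.

- **Synthesis.** Each label has finitely many atoms supported in $Q$, collected in a vector $\chi_l$. The space $\mathcal T$ is spanned by the components of $\chi_{L(n)}(\cdot-n)$, $n\in\mathbb Z^D$.
- **Analysis.** Each label has a subspace $V_l\subset\mathbb R^Q$. The space $\mathcal T$ consists of the finitely supported $v$ with $v(n+\cdot)|_Q\in V_{L(n)}$ for all $n$.

A real field $u$ *follows* the model if $(u,L)$ is stationary, $\mathbb Eu(0)^2<\infty$, and almost surely $u-c_L$ agrees on each finite window with some member of $\mathcal T$. The basic example is

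$$u(x)=c_{L(x)}+\sum_na(n)\cdot\chi_{L(n)}(x-n). \tag{10}$$

Piecewise constant images with finite cells follow an analysis model.

The *model space* $T$ is the closed complex span of $\mathcal T$ in $\ell^2$. The *patch dimension* is $d=\dim T$. We say that $u$ *fills* the model if its information dimension rate [7] is at least $d$:

$$\bar d(u):=\limsup_{\epsilon\to0}\frac{h(\lfloor u/\epsilon\rfloor)}{\log(1/\epsilon)}\ge d .$$

Section 7 verifies this for (10) when the amplitudes are i.i.d. with bounded density and finite variance.

### 4.2 Patch Equations

Call a real stationary operator $B$ *causal with pivot set $Z$* if:

- its rows are translates of finitely many finitely supported vectors;
- row $n$ is zero for $n\notin Z$;
- for $n\in Z$, $B(n,n)=1$ and $B(n,m)=0$ whenever $m\succ n$.

**Lemma 5.** *We have $N^{-D}\,\mathbb E\dim(\mathcal T|_{\Lambda_N})=d+O(1/N)$, with a constant depending only on $Q$ and the number of atoms. For each $\eta>0$ there is a causal operator $B$, a factor of $L$, with $BT=0$ and pivot density at least $1-d-\eta$.*

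**Proof:** For a cube $\Lambda$ of side $N$, define two spaces that depend on finitely many labels.

In the synthesis case, $\mathcal T_\Lambda^-$ is spanned by the atoms with $n+Q\subset\Lambda$, and $\mathcal T_\Lambda^+=\mathcal T|_\Lambda$. In the analysis case, $\mathcal T_\Lambda^-$ consists of the members of $\mathcal T$ supported in $\Lambda$, and $\mathcal T^+_\Lambda$ consists of the arrays on $\Lambda$ that obey the constraints with $n+Q\subset\Lambda$.

In both cases the two dimensions differ by $O(N^{D-1})$, and

$$\dim\mathcal T_\Lambda^-\le\sum_{n\in\Lambda}\langle P_Te_n,e_n\rangle\le\dim\mathcal T|_\Lambda\le\dim\mathcal T_\Lambda^+ .$$

Taking expectations proves the first claim.

By Gaussian elimination, the vectors in $\mathbb R^\Lambda$ orthogonal to $\mathcal T_\Lambda^+$ have $N^D-\dim\mathcal T_\Lambda^+$ different last nonzero positions. Let $Z$ be the set of these positions, over all cubes of side $N$. For $n\in Z$, choose one such vector by a fixed translation invariant rule, normalize it, and use it as row $n$. Then $\operatorname{dens}Z\ge1-d-O(1/N)$. □

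### 4.3 Regularization with an Unknown Model

We minimize over the image, the labels and the dictionary together:

$$\min\ d'\quad\text{s.t.}\quad k*u'=k*u,\quad u'\text{ follows a patch model of dimension }d'. \tag{11}$$

Competitors and their labels need only be jointly stationary with $(u,L)$. Their windows and dictionaries are arbitrary.

From now on $E=U^c$. We assume that the true labels satisfy:

**(H)** One of the following holds.

1. $L$ has completely positive entropy.
2. $U=U_1\times\mathbb T^{D-1}$, and $L$ is ergodic under every nonzero shift along the first axis.

The condition on $U$ in the second case is empty when $D=1$. In higher dimensions it covers blur along an axis and Cartesian undersampling.

## 5 Recovery Analysis

We first compare general patch equations with the vanishing of pixels. The tool is an operator form of Jensen's inequality, an idea that goes back to [1].

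**Lemma 6.** *Let $B$ be causal with pivot set $Z$. Let $(y_j)_{j\in J}$ be a stationary family of vectors of norm at most one, with $y_j$ starting at $j$. For measurable $E'$ put*

$$\mathcal H_\theta=B\,PW(E'-\theta)+\operatorname{span}\{y_j:j\in J\}.$$

*Then $\dim\mathcal H_\theta$ is continuous in $\theta$, is at most $|E'|+\operatorname{dens}J$, and*

$$\int_{\mathbb T^D}\dim\mathcal H_\theta\,d\theta\ge\dim\big(1_ZPW(E')+\ell^2(J)\big).$$

*In particular, $\dim\ker B\le1-\operatorname{dens}Z$.*

**Proof:** Changing $\theta$ to $\theta'$ changes the dimension by at most $|(E'-\theta)\triangle(E'-\theta')|$. This proves continuity.

Let $Y^R$ have columns $y_j1_{\{|n-j|\le R\}}$ for $j\in J$, and zero columns elsewhere. Let $p_R$ project onto its closed range, and let $p$ project onto the closed span of the $y_j$. Then $(1-p_R)pe_0\to0$ almost surely. Hence $\tau(p)=\lim\tau(pp_Rp)\le\operatorname{dens}J$, which gives the upper bound.

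For $t\ge1$ and a row of operators $A$, put $\mathcal J_t(A)=\tau\log(1+tAA^*)$. As $t\to\infty$, $\mathcal J_t(A)/\log t$ tends to the dimension of the range of $A$. If $A(z)$ is a polynomial with derivative $A'$, then

$$\partial_z\partial_{\bar z}\mathcal J_t(A)=t\,\tau\big((1+tAA^*)^{-1}A'(1+tA^*A)^{-1}A'^*\big)\ge0 .$$

So $\mathcal J_t(A(z))$ is subharmonic. For any projection $p$, the tangent inequality for the concave function $\tau\log$ at $tp+p^\perp$ gives

$$\mathcal J_t(A)\le\tau(p)\log t+\tau(AA^*)+t\,\tau(p^\perp AA^*). \tag{12}$$

Let $M_\theta$ be multiplication by $e^{in\cdot\theta}$, and set

$$A_\theta=[\,M_\theta BM_\theta^{-1}P_{E'},\ M_\theta Y^RM_\theta^{-1}\,],\qquad A_\circ=[\,1_ZP_{E'},\ Y^0\,].$$

Both $B$ and $Y^R$ are lower triangular with finite range. Choose $\nu\in\mathbb Z^D$ such that $\nu\cdot(n-m)>0$ at all their nonzero off-diagonal entries. Multiply entry $(n,m)$ of both matrices by $z^{\nu\cdot(n-m)}$. This turns $A_\theta$ into a polynomial equal to $A_\circ$ at $z=0$ and to $A_{\theta+s\nu}$ at $z=e^{is}$. Subharmonicity, followed by averaging in $\theta$, gives

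$$\mathcal J_t(A_\circ)\le\int\mathcal J_t(A_\theta)\,d\theta.$$

Apply (12) to $A_\theta$, with $p$ projecting onto the closure of $M_\theta\mathcal H_\theta$. Only the truncation of the $y_j$ contributes to the last term, so

$$\mathcal J_t(A_\circ)\le\log t\int\dim\mathcal H_\theta\,d\theta+\|B\|^2+1+t\,\mathbb E\Big(1_{0\in J}\sum_{|n|>R}|y_0(n)|^2\Big).$$

Let $R\to\infty$, divide by $\log t$, and let $t\to\infty$. Since $Y^0$ has dense range in $\ell^2(J)$, the integral inequality follows. The last assertion is the case $E'=\mathbb T^D$, $J=\emptyset$. □

In the next two lemmas, $L$ satisfies (H), and $Z_0$ is a factor of $L$ with $\operatorname{dens}Z_0>|E|$.

**Lemma 7.** *Let $B$ be any causal operator whose pivot set $Z$ contains $Z_0$. Almost surely, $B$ is injective on $PW(E)$, and no vector of $\mathcal H=\overline{B\,PW(E)}$ starts at any site.*

**Proof:** Let $I$ be an independent Bernoulli set of density $\epsilon>0$, where $(1-\epsilon)\operatorname{dens}Z_0>|E|$. The pair $(L,I)$ satisfies the same case of (H) as $L$. By Corollary 1, no nonzero element of $PW(E)$ vanishes on $Z_0\setminus I$. In the first case we use part (a). In the second we apply part (b) on each line parallel to the first axis, where total ergodicity makes $s^*$ equal to the density.

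Let $J^*$ be the set of sites at which some vector of $\mathcal H$ starts, and put $J=J^*\cap I$. For $j\in J$, let $y_j$ be the projection of $e_j$ onto $\mathcal H\cap\ell^2(\{n\succeq j\})$. It starts at $j$.

The map $(v,y)\mapsto1_Zv+y$ is injective on $PW(E)\oplus\ell^2(J)$, because an element of its kernel has $v=0$ on $Z_0\setminus I$. The two bounds in Lemma 6 therefore coincide. By continuity,

$$\dim\mathcal H_\theta=|E|+\operatorname{dens}J\quad\text{for every }\theta.$$

The closure of $\mathcal H_0$ is $\mathcal H$, and $\dim\mathcal H\le|E|$. Hence $\operatorname{dens}J=\epsilon\operatorname{dens}J^*=0$ and $\dim\mathcal H=|E|$. Injectivity follows from (1). □

Finite-valued stationary sequences with a spectral gap are periodic [3]. We need a related rigidity statement for real-valued fields.

**Lemma 8.** *Let $W$ be a real square integrable stationary field with $k*W=0$. Suppose that $BW$ takes finitely many values, for a causal $B$ with pivot set $Z_0$. Then $W$ has zero entropy.*

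**Proof:** There are finitely many affine expressions of finite length,

$$\lambda_i(n)=W(n)+\sum_{m\succ0}\gamma_{i,m}W(n-m)-\gamma_i,\qquad1\le i\le r,$$

one of which vanishes at each $n\in Z_0$. Let $\zeta(n)$ be the least $i$ with $\lambda_i(n)=0$, or $0$ if there is none. Let row $n$ of $\tilde B$ be the linear part of $\lambda_{\zeta(n)}(n)$, or zero if $\zeta(n)=0$. Lemma 7 applies to $\tilde B$.

We use the following observation twice. Let $\alpha$ be a finite-valued stationary field and $\mathcal L$ an invariant $\sigma$-field. Put $\mathcal F_n=\mathcal L\vee\sigma(\alpha(m):m\prec n)$. If $X$ is bounded and measurable with respect to $\mathcal F_0\vee\sigma(\alpha(0))$, then

$$w(j)=\operatorname{Cov}(W(j),X\mid\mathcal F_0)\quad\text{belongs to }PW(E). \tag{13}$$

Indeed, the operators $\Delta_n=\mathbb E[\,\cdot\,|\mathcal F_n,\alpha(n)]-\mathbb E[\,\cdot\,|\mathcal F_n]$ are mutually orthogonal projections. By stationarity,

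$$\mathbb E\|w\|^2\le\|X\|_\infty^2\sum_j\mathbb E|\Delta_{-j}W(0)|^2\le\|X\|_\infty^2\,\mathbb EW(0)^2 .$$

Also $k*w=0$, which proves (13).

*Step 1: $h(\zeta)=0$.* Put $s(n)=(\operatorname{sign}\lambda_i(n))_{i\le r}$. Let $I(n)$ be i.i.d. Bernoulli variables of mean $\epsilon$, independent of everything else. Take $\alpha=(\zeta,I,Is)$ and $\mathcal L$ trivial.

For each sign pattern $s'$, apply (13) to

$$X=I(0)\big(1_{s(0)=s'}-\mathbb P(s(0)=s'|\mathcal F_0)\big).$$

After division by $\epsilon$, this shows that $w(j)=\operatorname{Cov}(W(j),1_{s(0)=s'}|\mathcal F_0)$ lies in $PW(E)$.

For $n\prec0$, both row $n$ of $\tilde B$ and $(\tilde BW)(n)$ are $\mathcal F_0$-measurable. So $(\tilde Bw)(n)=0$ for $n\prec0$, and Lemma 7 forces $(\tilde Bw)(0)=0$. On $\{\zeta(0)=i\}$, with $i\ge1$, this says

$$\operatorname{Cov}(\lambda_i(0),1_{s(0)=s'}\mid\mathcal F_0)=0\quad\text{for all }s'.$$

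This condition is $\mathcal F_0$-measurable, so it holds wherever $\mathbb P(\zeta(0)=i|\mathcal F_0)>0$. There, the conditional mean of $\lambda_i(0)$ is the same for every possible sign pattern. One of these patterns has $\lambda_i(0)=0$, so all of them do.

If $i\ge1$ is the least value of $\zeta(0)$ with positive conditional probability, it follows that $\zeta(0)=i$. If there is no such value, $\zeta(0)=0$. Thus $\zeta(0)$ is $\mathcal F_0$-measurable. By (2),

$$h(\zeta)\le h(\alpha)\le H(I(0))+\epsilon r\log3 .$$

Let $\epsilon\to0$.

*Step 2.* Take $\alpha=1_{W>b}$, $\mathcal L=\sigma(\zeta)$ and $X=\alpha(0)$. Now the vector in (13) satisfies $\tilde Bw=0$ at every site, so $w=0$ by Lemma 7. A variable is uncorrelated with its own threshold indicator only if that indicator is constant. Hence $w(0)=0$ makes $\alpha(0)$ measurable with respect to $\mathcal F_0$.

By (2) and Step 1, $h(\alpha)=0$. These fields, for rational $b$, generate $\sigma(W)$. □

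**Lemma 9.** *Let jointly stationary fields $u,u'$ follow patch models with spaces $T,T'$ and dimensions $d,d'$. If $k*u=k*u'$, then*

$$\bar d(u)\le d+d'-\dim\big(k*(T+T')\big).$$

**Proof:** Take $B,B'$ from Lemma 5, with $0<\eta<1$, and set

$$A(v,v')=(Bv,\ B'v',\ k*(v-v')).$$

By (1) and Lemma 6,

$$\kappa_0:=\dim\ker A\le d+d'+2\eta-\dim\big(k*(T+T')\big).$$

Let $X=(u,u')$, $\mathcal L=\sigma(L,L')$ and $\Xi=X-\mathbb E[X|\mathcal L]$. Both $A$ and $AX$ are $\mathcal L$-measurable, so $A\Xi=0$.

For large constants $M$ and $j$, the operator $R=(1-A^*A/M)^j$ satisfies

$$0\le R\le1,\qquad\tau(R)\le\kappa_0+\eta,\qquad R\Xi=\Xi.$$

Its entries are bounded by a summable function of $n-m$. Its compression $R_\Lambda$ to a large cube therefore satisfies

$$\mathbb E\langle(1-R_\Lambda)\Xi|_\Lambda,\Xi|_\Lambda\rangle=o(|\Lambda|).$$

Let $F$ be spanned by the eigenvectors of $R_\Lambda$ with eigenvalue above $1-\eta$. Then

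$$\mathbb E\dim F\le\frac{\kappa_0+\eta}{1-\eta}|\Lambda|,\qquad\mathbb E\|P_F^\perp\Xi|_\Lambda\|^2=o(|\Lambda|).$$

Let $y$ be $\lfloor X/\epsilon\rfloor|_\Lambda$ plus independent uniform noise on the unit cube. Its conditional differential entropy equals the conditional entropy of $\lfloor X/\epsilon\rfloor|_\Lambda$. Apply (3) with $y_0=\mathbb E[X|\mathcal L]|_\Lambda/\epsilon$ and $t=1/\epsilon$, and let the cube grow. For $\epsilon<1$ we obtain

$$h(\lfloor X/\epsilon\rfloor\mid\mathcal L)\le\frac{\kappa_0+\eta}{1-\eta}\log\frac1\epsilon+C,$$

with $C$ independent of $\epsilon$. By (2), removing the conditioning costs at most $h(L,L')<\infty$. Let $\epsilon\to0$ and then $\eta\to0$. □

We say that $u$ has *no predictable part* if $\mathbb E[u(0)|\Pi(u)]$ is constant.

**Theorem 2.** *Let $u$ follow and fill a patch model of dimension $d<\beta$ whose labels satisfy (H). Then $u$ solves (11). Every solution $u'$ has the same model space $T'=T$, and $u'-u$ has zero entropy.*

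*If moreover $u$ is ergodic and has no predictable part, then*

$$\mathbb Eu'(0)^2=\mathbb Eu(0)^2+\mathbb E\big(u'(0)-u(0)\big)^2. \tag{14}$$

*In that case $u$ is the unique solution of least energy, and it is a measurable function of $k*u$.*

**Proof:** Let $u'$ be any competitor. Since $\bar d(u)\ge d$, Lemma 9 gives $\dim(k*(T+T'))\le d'$.

Choose $B$ by Lemma 5 with $\eta<\beta-d$. Its pivot density exceeds $|E|$, so Lemma 7 gives $T\cap PW(E)=0$. Convolution with $k$ and the projection $P_U$ have the same kernel. Hence

$$d=\dim P_UT\le\dim P_U(T+T')\le d',$$

and $u$ solves (11).

Suppose that $d'=d$. Then $P_UT'\subset\overline{P_UT}$, that is,

$$T'\subset\overline{T+PW(E)}.$$

For $v\in\mathcal T'$, the vector $Bv$ is finitely supported and belongs to $\overline{B\,PW(E)}$. It cannot start anywhere, by Lemma 7, so it is zero. Thus $T+T'\subset\ker B$, which has dimension at most $d+\eta$. Letting $\eta\to0$ gives $T'=T$.

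The rows of $B$ have finite support, so $B(u-c_L)=B(u'-c'_{L'})=0$. For $W=u'-u$, the field $BW$ therefore takes finitely many values. By Lemma 8, $W$ has zero entropy.

Since $\hat k(0)\ne0$, we have $\mathbb EW(0)=0$. Under the additional hypotheses, the conditional independence recalled in Section 2.2 gives

$$\mathbb E[u(0)W(0)]=\mathbb E\big[\mathbb E[u(0)|\Pi(u)]\,W(0)\big]=0.$$

This is (14).

Finally, let $(u',L')$ be a copy of $(u,L)$ that is conditionally independent of it given $k*u$. It has the same dimension and energy, so $u'=u$ by (14). Hence $u$ is a function of $k*u$. □

## 6 Algorithm

We now estimate nonlocal weights from $f|_{\Lambda_N}$, with $k$ and $\sigma>0$ known.

Fix a bound $M$. A *source* $\mu$ consists of a synthesis dictionary and a stationary law of $(L,a)$. Let $\mathcal K$ be the class of sources such that:

- there are at most $M$ labels and $M$ atoms per label;
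- the atoms are supported in $[-M,M]^D$;
- all atom entries and offsets are bounded by $M$;
- $\mathbb E|a(0)|^2\le M$.

If $g$ is the field (10) of a source, write $d(\mu)$ for its patch dimension, $e(\mu)=\mathbb Eg(0)^2$, and $\nu(\mu)$ for the law of $k*g+\sigma\xi$.

A *candidate* is a member of $\mathcal K$ obtained by randomly shifting fixed $N$-periodic arrays $(L,a)$. It describes one periodic image $g$. Extend $f|_{\Lambda_N}$ periodically, and let $\hat\nu_N$ be the empirical law of its shifts.

Choose test functions $\phi_j$ that determine weak convergence. We require $\phi_j$ to be bounded by one, to depend only on $[-j,j]^D$, and to be 1-Lipschitz in each coordinate. Put

$$\rho(\nu,\nu')=\sum_{j\ge1}2^{-j}\Big|\int\phi_j\,d(\nu-\nu')\Big|,\qquad\delta_N^2=N^{-1/2}+\sum_n|k(n)|\min(1,|n|/N).$$

**Algorithm I (Nonlocal Means with a Learned Reference Image):**

1. Among candidates with $\rho(\nu(\mu),\hat\nu_N)\le\delta_N$, choose measurably a minimizer of $d(\mu)+\lambda e(\mu)$. Let $g$ be its image, or zero if there is no such candidate.
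2. For $x,y\in\Lambda_N$, compute
$$w(x,y)=\exp\Big(-\frac1{2\sigma^2}\sum_{|n|\le r}|f(x+n)-(k*g)(y+n)|^2\Big).$$
3. Return $\hat u(x)=\sum_yw(x,y)g(y)\big/\sum_yw(x,y)$, truncated to $[-r,r]$.

Steps 2 and 3 are the nonlocal means formula [4]. Its Bayesian interpretation with a database of clean patches is known [12]. Here the database is learned from the degraded image.

**Theorem 3.** *Let $u$ be given by (10) for a source $\mu_0\in\mathcal K$, with $(L,a)$ ergodic and $\mathbb E|a(0)|^2<M$. Assume that $u$ fills its model and has no predictable part, that $d<\beta$, and that (H) holds. Then*

$$\lim_{r\to\infty}\limsup_{\lambda\to0}\limsup_{N\to\infty}\frac1{N^D}\sum_{x\in\Lambda_N}\mathbb E|\hat u(x)-u(x)|^2=\mathbb E\big|u(0)-\mathbb E[u(0)|f]\big|^2 .$$

*The right side, in which the entire field $f$ is observed, tends to zero as $\sigma\to0$.*

**Proof:** The class $\mathcal K$ is compact for convergence of dictionaries and weak convergence of laws. By the moment bound, the law of $g$ and $\nu(\mu)$ are continuous, and $e$ is lower semicontinuous. By Lemma 5, $d$ is a uniform limit of expected ranks of finite matrices. So $d$ is lower semicontinuous, and it is continuous when the dictionary is fixed.

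*A feasible candidate.* Periodize the true arrays on $\Lambda_N$ to get a source $\mu_N^*$ with image $g^*$. By the ergodic theorem, $\mu_N^*$ is a candidate with probability tending to one. Its dimension, its energy and $\nu(\mu_N^*)$ converge in probability to those of $\mu_0$.

Inside $\Lambda_N$, $g^*=u$ away from a boundary layer of width $M$. Hence the average of $\mathbb E|k*(g^*-u)|$ over $\Lambda_N$ is $O(\delta_N^2)$. For the empirical average of $\phi_j$, boundary effects are $O(j/N)$ and the fluctuation due to the noise is $O((j/N)^{D/2})$. Summing over $j$ gives

$$\mathbb E\rho(\nu(\mu_N^*),\hat\nu_N)=O(\delta_N^2).$$

Thus $\mu_N^*$ is feasible with probability tending to one.

*Consistency of the reference image.* By compactness, the selected sources approach in probability the set

$$\mathcal K_\lambda=\{\mu\in\mathcal K:\ \nu(\mu)=\nu(\mu_0),\ d(\mu)+\lambda e(\mu)\le d(\mu_0)+\lambda e(\mu_0)\}.$$

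For $\mu\in\mathcal K_\lambda$, division of characteristic functions shows that $k*g$ and $k*u$ have the same law. Couple the two sources conditionally independently over this common field. Theorem 2 gives $d(\mu)\ge d(\mu_0)$. Therefore

$$e(\mu)\le e(\mu_0),\qquad d(\mu)\le d(\mu_0)+\lambda e(\mu_0).$$

Any cluster point as $\lambda\to0$ has the same data law, no larger dimension, and no larger energy. By Theorem 2, its field has the law of $u$. So the empirical law of $g$ tends in probability to the law of $u$, as $N\to\infty$ and then $\lambda\to0$.

*Risk.* Fix $r$. Divided by $N^D$, the two sums in Step 3 are functions of the observed patch. By weak convergence and the moment bound, they converge locally uniformly, in probability. The limiting denominator is positive. By Bayes' formula, the limiting ratio is $\mathbb E[u(0)\mid f(n),|n|\le r]$.

The observed patches have tight laws and the output is truncated. Hence the risk converges to the risk of this conditional mean, truncated to $[-r,r]$. Martingale convergence gives the limit in $r$.

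By Theorem 2, $u(0)$ can be approximated in $L^2$ by bounded continuous functions of finitely many values of $k*u$. Applying these functions to $f$ proves the last assertion. □

## 7 Examples

### 7.1 Textures That Satisfy the Hypotheses

*If the amplitudes $a(n)$ in (10) are i.i.d. with bounded density and finite variance, then $u$ fills its model.* The labels may depend on the amplitudes.

To see this, let $\Psi$ be the synthesis operator, and let $\Psi_\Lambda$ be its finite submatrix that produces the pixels in $\Lambda$. The mean spectral distribution of $\Psi_\Lambda\Psi_\Lambda^*$ converges to that of $\Psi\Psi^*$, because each moment differs only by a boundary term. Given $\eta>0$, there is thus $\gamma>0$ such that, for large cubes, $\Psi_\Lambda$ has on average at least $(d-\eta)|\Lambda|$ singular values above $\gamma$.

Let $F$ be spanned by the corresponding right singular vectors. The nearby labels and $q=\lfloor u/\epsilon\rfloor|_\Lambda$ determine $P_Fa$ with squared error at most $|\Lambda|\epsilon^2/\gamma^2$. Restrict $a$ and $L$ to the relevant sites and apply (3) with $t=\epsilon/\gamma<1$. This gives

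$$H(q)+H(L)\ge\mathsf h(a)-\mathsf h(a|q,L)\ge(d-\eta)|\Lambda|\log(\gamma/\epsilon)-C|\Lambda|,$$

so $\bar d(u)\ge d$.

Suppose also that the amplitudes are centered and independent of ergodic labels, and that the offsets are equal. Then $\Pi(u)\subset\sigma(L)$ by Section 2.2, so $u$ has no predictable part. Exact recovery then holds whenever $d<\beta$, in each of the following cases.

- **Quasiperiodic textures.** Let $L(n)=l(x+\sum_in_i\alpha_i)$, where $x$ is uniform on a torus, $l$ is any finite-valued measurable function, and the multiples of $\alpha_1$ are dense. These labels have zero entropy and are not mixing, unless constant. They satisfy the second case of (H) for every passband $U_1\times\mathbb T^{D-1}$.
- **Slowly decorrelating textures.** Let $L$ be a finite quantization of a stationary Gaussian field with any spectral density. It is a factor of an i.i.d. field, so it satisfies the first case of (H) for every passband.

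### 7.2 Sharpness

The threshold $\beta$ cannot be raised. Take any synthesis model with $d>\beta$, and standard Gaussian amplitudes independent of $L$. Let $P$ project onto the kernel of $a\mapsto k*\Psi a$. Given $L$ and $k*u$, the expected conditional variance of $u(0)$ is $\tau(\Psi P\Psi^*)$. If it vanished, $\Psi$ and $k*\Psi$ would have the same kernel, and (1) would give $d\le\beta$. So recovery fails even when the dictionary and the labels are known.

Ergodicity alone cannot replace (H). Let $D=2$ and $u(x)=s(x_1)a(x)$, with $s$ i.i.d. Bernoulli of mean $d>0$ and $a$ independent white Gaussian noise. If $U$ misses a strip $\{\omega_2\in I\}$, the part of $u$ in that strip is conditionally independent of the data given $s$. Recovery fails however small $d$ is.

## 8 Discussion

In this paper we showed that periodicity is the only obstruction to the sharp uncertainty principle for ergodic subsets of $\mathbb Z$. In higher dimensions every obstruction has zero entropy. Under (H), the same count of degrees of freedom applies to textures that fill unknown piecewise affine patch models. For these textures, deconvolution and compressive sensing with a fixed mask have the same threshold for uniqueness.

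Three questions remain open. First, for general passbands in $D\ge2$, we do not know whether ergodicity under every nonzero shift suffices. Lemma 3 has no direct analogue there, because a sequence with a spectral gap can be supported on a line. Second, our arguments give no rate in $\sigma$ or $N$, and such rates should depend on the shape of the passband. Third, Step 1 of Algorithm I is a global minimization. It would be valuable to know when a Bregman iteration with weight updating finds its solution.
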